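# Identification and Inference for Nonparametric Structural Survival Models via Instrument Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study causal effects on a right-censored failure time when every candidate instrument may be invalid. Interactions among instruments are known to identify the effect if the outcome model is linear and the direct effects are additive on a known scale. We show that both requirements can be dropped. The instruments form two independent blocks, and their direct effects may depend in any continuous way on arbitrary features of the two blocks. With infinitely many instruments there is a dichotomy. If the singular values of the exposure's interaction matrix are not summable, the observed data determine the result of a randomized experiment on the interaction score. When the exposure is a monotone function of a latent index, the counterfactual survival curves are then identified throughout follow-up, with no outcome model. If the singular values are summable, not even the sign of the effect is identified at any smooth law. We also give quantitative versions in terms of the mutual information between the instruments and the pleiotropic pathways. These yield an explicit identified set for finitely many normal instruments, and an estimator of time ratios and local effects that attains the minimax rate under many weak interactions and admits Wald inference.

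## 1 Introduction

Biobanks link genotypes to times of disease onset, and Mendelian randomization uses the genotypes as instruments for a confounded exposure. An instrument should move the exposure, be unrelated to the confounders, and have no other route to the outcome. For complex traits, pleiotropy makes the last two requirements doubtful for nearly every variant.

Several lines of work allow invalid instruments. The first assumes that most instruments are valid (Kang et al., 2016), and extends to nonlinear outcomes (Li and Guo, 2020). The second lets all be invalid, provided that their direct effects are unrelated to their strength (Bowden et al., 2015; Kolesár et al., 2015). The third uses heteroskedasticity (Lewbel, 2012; Tchetgen Tchetgen et al., 2021) or restricts how the confounder interacts with other variables (Chen and Cui, 2026). The fourth bounds the violation and settles for partial identification (Conley et al., 2012; Olivas-Martinez and Tchetgen Tchetgen, 2026).

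Closest to this paper, Zhang et al. (2025) use products of independent centered instruments, which are uncorrelated with additive direct effects. Bu et al. (2026) carry this idea to censored data under a structural accelerated failure time (AFT) model.

That argument depends on the scale of the outcome, because nonlinear transformations create interactions (Sverdlov and Thompson, 2018; Sadowski et al., 2026). Suppose that the instruments are standard normal, and that the mean exposure and mean log failure time are smooth functions $F_D$ and $F_T$ of a single score $\phi^\top Z$. By Stein's lemma, every pairwise interaction moment holds at the value $\mathbb EF_T''/\mathbb EF_D''$, even if the exposure has no effect. A relevance test and an overidentification test based on these moments would both pass. The difficulty is serious for survival outcomes. Effects that are additive in the log hazard are generally not additive in log time. The mean log time is also out of reach when most participants outlive the study.

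This paper determines what interactions identify when no scale and no outcome model are given. There are three contributions.

1. **Identification.** Suppose that the exposure's interaction matrix is not trace class, meaning that its singular values have an infinite sum. We show that reweighting the population then reproduces an intervention on the interaction score. This identifies counterfactual survival curves with all instruments invalid and with unrestricted effect heterogeneity (Theorem 1). The condition is also necessary (Theorem 2).

2. **Information bounds.** We bound the nuclear norm of the bias in the interaction moments by the information that the pleiotropic pathways carry about the instruments (Theorem 3). In the AFT model with normal instruments, we compute exactly how much information is needed to explain away an estimate (Theorem 6).

3. **Estimation and inference.** We give a consistent estimator of the AFT coefficient and of nonparametric local effects. Under polynomially decaying interactions we find the minimax rate, and obtain Wald intervals that require no sensitivity parameter (Theorems 4 and 5).

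Some of the ideas come from other fields. Inner products of independent sources are randomness extractors (Chor and Goldreich, 1988). Hadar et al. (2019) show that a short conversation between two parties reveals little about the correlation of their data, and Theorem 3(i) is a matrix analogue of their bound. Proposition 1 and Lemma S1 are related to virtual continuity of functions of two variables, a property that trace-class kernels have (Vershik et al., 2014). Controlling bias through the duality of operator and nuclear norms follows Armstrong et al. (2022).

Section 2 gives the model and Section 3 the identification results. Sections 4 and 5 cover estimation and its asymptotic properties. Section 6 gives a diagnostic, and Section 7 discusses limitations. Proofs are in the Supplementary Material.

## 2 Structural survival model with possibly invalid instruments

Let $T(d)$ be the log failure time under exposure level $d$. Let $D$ be the actual exposure and $T=T(D)$. The instruments $Z=(Z_1,Z_2)$ form two blocks $Z_b=(Z_{bj})_{j\le p}$, such as the variants on odd and on even chromosomes. We allow $p=\infty$ as an idealization of a highly polygenic trait.

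**Assumption 1 (Instruments).** The $Z_{bj}$ are independent, with mean zero, variance one and $\mathbb E\exp(Z_{bj}^2/K^2)\le2$.

We write $\|A\|_F$, $\|A\|_{op}$ and $\|A\|_*$ for the Frobenius, operator and nuclear norms, and $\langle A,B\rangle=\sum A_{jl}B_{jl}$. The nuclear norm is the sum of the singular values, and
$$\|B\|_*=\sup\{\langle A,B\rangle: A\text{ finitely supported},\ \|A\|_{op}\le1\}.$$
The matrix $A_J$ keeps the entries of $A$ in $J\times J$ and sets the others to zero, and $[d]=\{1,\dots,d\}$.

For $\|A\|_F<\infty$, let $Q_A=Z_1^\top AZ_2$, a series that converges in $L^2$. For a square-integrable $X$, let $M_X=\mathbb E(XZ_1Z_2^\top)$ be its matrix of interaction moments. The symbol $\lesssim$ hides factors that depend only on the constants in the stated assumptions.

The structural model is
$$D=h(Q,W,U),\qquad T(d)=g(d,W,U),\qquad Q=Z_1^\top BZ_2. \tag{1}$$
The functions $h$ and $g$ and the matrix $B$ are unknown, with $\|B\|_F<\infty$. The unobserved variables $W$ and $U$ take values in standard Borel spaces, and $U$ is independent of $(Z,W)$. The state $W$ depends on the instruments. It carries their main effects on the exposure, their direct effects on survival and their association with confounders.

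**Assumption 2 (Separable invalidity).** The blocks $Z_1$ and $Z_2$ are independent given $W$, and the law of $Z$ given $W$ is almost surely absolutely continuous with respect to the law of $Z$.

Equivalently, there are conditional densities $\pi_1,\pi_2$ such that
$$dP_{Z,W}=\pi_1(z_1\mid w)\,\pi_2(z_2\mid w)\,dP_{Z_1}\,dP_{Z_2}\,dP_W. \tag{2}$$
Since $W$ is latent and can be enlarged, this is much weaker than it looks.

**Proposition 1.** *Let $W_0$ satisfy Assumption 2. For $b=1,2$, let $X_b$ be any measurable function of $(Z_b,W_0)$ with values in a separable metric space. Suppose that, given $(Z,W_0)$, a variable $S$ has a density $f(s\mid X_1,X_2,W_0)$ with respect to a fixed $\sigma$-finite measure, and that $f$ is continuous in $(X_1,X_2)$. Then, on an extended probability space, there is a countably valued $N$ such that $W=(W_0,S,N)$ satisfies Assumption 2.*

For example, $W_0$ can be an unobserved environment independent of $Z$. The features $X_b$ can be any number of polygenic scores, with loadings that depend on that environment, and the traits $S$ can combine them nonlinearly. Taking $S=(\vartheta^\top Z+\nu,\ \phi^\top Z+\varepsilon)$, for errors independent of $Z$ with a continuous joint density, covers the pairwise model of Bu et al. (2026) with such errors on any time scale. Interactions within a block can be added to the features.

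Let $D^s=h(Q+s,W,U)$ and $T^s=T(D^s)$. These are the outcomes of an experiment that adds $s$ to everyone's interaction score and leaves $(W,U)$ unchanged.

**Assumption 3 (Continuity and relevance).** For each $s_0$, the map $s\mapsto(D^s,T^s)$ is almost surely continuous at $s_0$. The law of $D^s$ is not constant in $s$.

We observe $(Z,D)$, $Y=\min(T,C)$ and $\delta=I(T\le C)$, where $C$ is the log censoring time. Let $G(u\mid Z,D)=P(C\ge u\mid Z,D)$, and let $\tau$ be a follow-up horizon, which may be short.

**Assumption 4 (Censoring).** $T\perp C\mid Z,D$, and $G(\tau\mid Z,D)\ge1/K$.

By the conditional product-limit formula, the observed law then determines the law of $(Z,D,T\wedge\tau)$.

Two submodels are of particular interest. In both, $D=h_0\{Q+\eta(W,U)\}$ with $\eta$ unknown, and both satisfy Assumption 3.

- In the *binary index model*, $h_0(x)=I(x>0)$ and $Q+\eta$ has no atoms.
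- In the *continuous index model*, $h_0$ is unknown, continuous and strictly increasing, and $T(d)$ is continuous in $d$.

## 3 Identification and moment construction

### 3.1 A dichotomy

The score $Q$ is not itself a valid instrument, since it may be strongly dependent on $W$. Nevertheless, the effect of intervening on it can be recovered.

**Theorem 1 (Identification).** *Let model (1) satisfy Assumptions 1–4, with $\|B\|_*=\infty$.*

*(i) For every $s\in\mathbb R$ there are bounded weights $\omega_n(Z)\ge0$ with mean one such that*
$$\mathbb E\{\omega_n(Z)\varphi(D,T)\}\to\mathbb E\varphi(D^s,T^s)$$
*for all bounded continuous $\varphi$. Each weight involves finitely many instruments and is determined by $s$, $B$ and the law of $Z$.*

*(ii) The family of laws of $(D^s,T^s\wedge\tau)$ is identified up to the unit of $s$. That is, suppose that a second structure satisfying Assumptions 1–4, with any matrix $B'$, gives the same observed law. Then there is $c\neq0$ such that its law at $cs$ equals the true law at $s$, for every $s$.*

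*(iii) In each index model, $P\{T(d)>t\}$ is identified for every $t<\tau$ and every $d$ in the range of $h_0$.*

The weights create a slight correlation between the blocks, spread over many coordinates, while preserving the law of each block. Because the singular values of $B$ are not summable, a vanishing correlation is enough to shift $Q$ by $s$. By (2), the same perturbation has no effect on $W$ in the limit.

This also shows what Assumption 2 excludes. When $\|B\|_*=\infty$, the state $W$ cannot contain a noisy measurement of $Q$. Thus the diffuse part of the exposure's interactions must reach the outcome only through the exposure. This is the exclusion restriction that remains.

**Theorem 2 (Necessity).** *Let model (1) satisfy Assumptions 1–4, with $\|B\|_*<\infty$. Suppose that, given $(Z,W)$, the pair $(D,T)$ has a Lebesgue density $f(d,t\mid Q,W)$ that is continuous in $(d,t,Q)$. Then for every $\beta\in\mathbb R$, the same observed law arises from a continuous index model that satisfies Assumptions 1–4, has the same $B$, and has $T(d)=T(0)+\beta d$.*

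Suppose, for example, that disjoint pairs of variants interact with coefficients $j^{-\alpha}$, $j\ge1$. The survival curves are identified for $1/2<\alpha\le1$. For $\alpha>1$ the sign of the effect is not identified, however much variance the interactions explain.

### 3.2 Interaction moments under finite information

Every finite matrix is trace class, so a result for finite $p$ requires a quantitative form of Assumption 2. We measure the *leakage* of the instruments into $W$ by the mutual informations
$$k=I(Z;W),\qquad k^+=\sum_{b,j}I(Z_{bj};W\mid Z_{-bj}),$$
where $Z_{-bj}$ denotes all the other instruments. The chain rule and Assumption 1 give $k\le k^+$.

As an example, let $S_t=\phi_{t1}^\top Z_1+\phi_{t2}^\top Z_2+e_t$, $t\le r$, be polygenic traits with independent standard normal noise. The loadings may vary across individuals, independently of $(Z,e)$. Split each $e_t$ into two independent halves, and let $W$ list the loadings and the $2r$ noisy block scores. Assumption 2 holds, and the Gaussian channel bound gives $k^+\le\sum_{t,b}\mathbb E\|\phi_{tb}\|^2$. This is the sum over traits of the ratio of genetic to environmental variance.

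The resulting bias need not be sparse or of low rank. For $T(0)=S_1^2$, the matrix $M_{T(0)}=2\mathbb E(\phi_{11}\phi_{12}^\top)$ can have full rank.

Besides model (1), we consider the AFT model
$$T(d)=T(0)+\beta_0d,\qquad \mathbb E\{T(0)\mid Z,W\}=u_1(Z_1,W)+u_2(Z_2,W), \tag{3}$$
where $D$, $T(0)$, $u_1$ and $u_2$ are square integrable. It places no model on the exposure. With constant $W$, so that $k=0$, it contains the outcome model of Bu et al. (2026).

**Theorem 3 (Nuclear norm bounds).** *Let Assumptions 1 and 2 hold, with $p\le\infty$.*

*(i) In model (3),*
$$\|M_T-\beta_0M_D\|_*\lesssim\sqrt k\ \mathrm{sd}\{T(0)\}.$$

*(ii) In model (1), suppose that $|Z_{bj}|\le K$ and $\|B\|_F\le K$. For a function $\varphi(d,t)$, put*
$$f_\varphi(q,w)=\mathbb E\,\varphi\big[h(q,w,U),\,g\{h(q,w,U),w,U\}\big].$$
*Suppose that $f_\varphi$ and its first two derivatives in $q$ are bounded by $K$. Then*
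$$\|M_{\varphi(D,T)}-c(\varphi)B\|_*\lesssim1+k^+,\qquad\text{where } c(\varphi)=\frac{d}{ds}\,\mathbb E\varphi(D^s,T^s)\Big|_{s=0}.$$

In the index models, the smoothness condition holds for every bounded $\varphi$ if $\eta$ contains an additive independent normal noise that does not enter $g$.

A ratio $c(\varphi)/c(\psi)$ is the local effect that a valid instrument would identify (Angrist et al., 2000; Heckman and Vytlacil, 2005). Three cases are useful.

- For a binary exposure, take $\varphi=d\,I(t>t_0)$ and $\psi=d$. The ratio is the survival probability at $t_0$ under exposure, among people at the margin of being exposed.
- If $D=Q+\eta$, take $\varphi=I(t>t_0)$ and a bounded increasing $\psi(d)$ with bounded derivative. Then $c(\psi)=\mathbb E\psi'(D)$ is observable, and $c(\varphi)$ is the effect of a marginal increase in exposure on survival to $t_0$.
- If also $T(d)=T(0)+\beta_0d$, take a smooth $\varphi(t)$ whose derivative has compact support before $\tau$. Then $c(\varphi)=\beta_0\mathbb E\varphi'(T)$, so short follow-up suffices for $\beta_0$.

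### 3.3 Moments under right censoring

If $\varphi$ depends on $t$ only through $t\wedge\tau$, define the weighted outcome (Robins and Rotnitzky, 1992)
$$V=\frac{I(C\ge T\wedge\tau)\,\varphi(D,T)}{G(T\wedge\tau\mid Z,D)}.$$
It is observable, and $\mathbb E(V\mid Z,D,T)=\varphi(D,T)$.

In model (1), put $X=\psi(D)$ and $\theta=c(\varphi)/c(\psi)$, where $c(\psi)\ne0$. In model (3), put $\varphi=t$, $X=D$ and $\theta=\beta_0$. This second choice requires follow-up that covers the support of $T$. In both cases, finite leakage and Theorem 3 give
$$\ell:=\|M_V-\theta M_X\|_*<\infty. \tag{4}$$
Relation (4) replaces the moment equation $M_V=\theta M_X$. Two values of $\theta$ that obey the same bound $\ell$ differ by at most $2\ell/\|M_X\|_*$. If $\|M_X\|_*=\infty$, then (4) identifies $\theta$ without knowledge of $\ell$.

## 4 Estimation procedure

We take $p=\infty$ and $2n$ independent observations. Only finitely many instruments are used at each sample size. The estimator is of split-sample form (Angrist and Krueger, 1995), with two choices of weights.

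**Algorithm 1.**

1. Split the sample into two folds of size $n$.
2. For a finite set $J$, compute $\widehat\Pi=n^{-1}\sum_iX_i(Z_{1i}Z_{2i}^\top)_J$ on the first fold.
3. For *polar weights*, take $J=[\lfloor n^{1/3}\rfloor]$ and obtain $A$ by setting all $|J|$ singular values of $\widehat\Pi$ to one. For *linear weights*, take $J=J_d=\{d+1,\dots,2d\}$, with $d$ a power of two, and $A=\widehat\Pi$.
4. On the second fold, compute $H_i=Z_{1i}^\top AZ_{2i}$ and
$$\widehat\theta=\frac{\sum_iH_iV_i}{\sum_iH_iX_i},\qquad \widehat{\mathrm{se}}=\frac{\{\sum_iH_i^2(V_i-\widehat\theta X_i)^2\}^{1/2}}{|\sum_iH_iX_i|}.$$

We treat $G$ as known. If $V$ is instead fitted on a separate sample and has conditional bias $b(Z)$, the mean of $HV$ changes by at most $\|A\|_F\|b\|_{L^2}$. For polar weights this is at most $n^{1/6}\|b\|_{L^2}$.

## 5 Asymptotic properties

**Condition 1 (Moments).** $\mathbb EV^8+\mathbb EX^8+|\theta|+\ell\le K_1$.

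**Condition 2 (Many weak interactions).** For some $\alpha\in(1/2,1)$ and every power of two $d$,
$$\|(M_X)_{J_d}\|_{op}\le K_1d^{-\alpha},\qquad\|(M_X)_{J_d}\|_F^2\ge d^{1-2\alpha}/K_1.$$

Condition 2 says that a fixed fraction of the singular values in the window $J_d$ are of order $d^{-\alpha}$, and that none is of larger order. The singular vectors are unknown.

**Theorem 4.** *Let Assumption 1 and Condition 1 hold.*

*(i) At every law with $\|M_X\|_*=\infty$, polar weights give a consistent estimator, with*
$$|\widehat\theta-\theta|\le\frac{\ell+o_p(1)}{\|(M_X)_J\|_*}.$$

*(ii) Under Condition 2, let $n\le d^{1+\alpha}$ and $d^{2\alpha}=o(n)$. Linear weights give $\widehat\theta-\theta=O_p(d^{2\alpha}/n)$, uniformly over the laws satisfying these conditions. In particular, $d\asymp n^{1/(1+\alpha)}$ gives*
$$\widehat\theta-\theta=O_p\big(n^{-(1-\alpha)/(1+\alpha)}\big).$$

*(iii) In the setting of (ii), suppose that $n=o(d^{1+\alpha})$. At every law with $\mathrm{Var}(V-\theta X\mid Z)>0$ almost surely, $(\widehat\theta-\theta)/\widehat{\mathrm{se}}\to N(0,1)$ in distribution.*

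Part (iii) uses $d^2\gg n$ moments, far outside the regime of Bu et al. (2026), where the cube of the number of moments is $o(n)$. It also reverses the usual screening step. The strongest interactions are discarded, because they are the ones that pleiotropy can imitate.

The rate in part (ii) cannot be improved, even in the AFT model without censoring.

**Theorem 5 (Lower bound).** *Fix a law of $Z$ satisfying Assumption 1, $\alpha\in(1/2,1)$, $k_0>0$ and a sufficiently large $K_1$. Let $\mathcal P$ consist of the uncensored laws that satisfy (3), Assumption 2 with $k\le k_0$, and Conditions 1–2 with $(V,X)=(T,D)$. There is $c>0$ such that, for all large $n$,*
$$\inf_{\widehat\beta}\ \sup_{P\in\mathcal P}P\big\{|\widehat\beta-\beta_0|\ge c\,n^{-(1-\alpha)/(1+\alpha)}\big\}\ge\tfrac13.$$

## 6 Model diagnoses

With finitely many instruments, a natural diagnostic is the least leakage that makes a given effect compatible with the data. Let $p<\infty$ and suppose that the law of $(Z,D,T)$ is identified.

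Regress $(D,T)$ on a constant, the main effects and the products $Z_{1j}Z_{2l}$. We call the coefficients and the residual covariance the *regression summaries*, and assume that this covariance is nonsingular. Let $\sigma^2(\beta)$ be the residual variance of $T-\beta D$, and let $l_1,\dots,l_r$ be the nonzero singular values of $M_T-\beta M_D$. Define
$$\mathcal I(\beta)=\min\Big\{\frac12\sum_{j=1}^r\log\Big(1+\frac{l_j^2}{\lambda_j}\Big):\ \lambda_j>0,\ \sum_{j=1}^r\lambda_j=\sigma^2(\beta)\Big\},$$
with $\mathcal I(\beta)=0$ if $r=0$.

**Theorem 6 (Identified set).** *Consider model (3) under Assumptions 1 and 2.*

*(i) For every $\beta$, some structure with coefficient $\beta$ and $k\le\mathcal I(\beta)$ has the given regression summaries.*

*(ii) If the instruments are normal, every structure with these summaries has $k\ge\mathcal I(\beta_0)$.*

*(iii) If the residuals are jointly normal and independent of $Z$, then for every $\beta$ the entire law of $(Z,D,T)$ arises from a structure with coefficient $\beta$ and*
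$$k\le\mathcal I(\beta)+2+\log\{1+\mathcal I(\beta)\}.$$

For normal instruments and leakage at most $k_0$, the set identified by the summaries is therefore exactly $\{\beta:\mathcal I(\beta)\le k_0\}$. The model is refuted if this set is empty. The number $\mathcal I(0)$ is the leakage needed to explain the effect away.

Choosing $\lambda_j\propto l_j^2$ gives
$$\mathcal I(0)\le\frac r2\log\Big\{1+\frac{\|M_T\|_F^2}{\sigma^2(0)}\Big\},$$
with equality when the singular values are equal. For a given variance explained, robustness can thus grow linearly with the rank, but no faster. Fifteen variants, as in the application of Bu et al. (2026), give $r\le7$. If the interactions explained 0.1% as much variance as the residual, 0.0035 nats of leakage would reproduce the summaries with no causal effect.

## 7 Discussion

Once additivity is dropped, identification from interactions depends on the sum of the singular values of the exposure's interaction matrix. Its Frobenius norm, which is what a first-stage $F$ test measures, does not settle the question. When the sum diverges, no outcome model is needed.

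Several limits remain. Exact identification requires infinitely many instruments, and with finitely many we obtain bounds. We estimate the AFT coefficient and local effects, but give no estimator of the full curves in Theorem 1(iii). We do not know whether $k^+$ can be replaced by $k$ in Theorem 3(ii), and the choice of $d$ in Theorem 4 depends on $\alpha$. Finally, this paper is theoretical. Whether a given trait has sufficiently diffuse interactions is an empirical question.

# Supplementary material

## S1 Proof of Proposition 1

Take nested countable Borel partitions of the two feature spaces, with mesh tending to zero. For $x=(x_1,x_2)$, let $\mathcal R_n(x)$ be the product of the two cells at level $n$ that contain $x_1$ and $x_2$. Put $f_0=0$ and
$$f_n(s\mid x,w)=\inf_{x'\in\mathcal R_n(x)}f(s\mid x',w),\qquad n\ge1.$$
By continuity, the infimum can be taken over a countable dense subset of the cell. Hence $f_n$ is measurable. Continuity also gives $f_n\uparrow f$.

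Given $(Z,W_0,S)$, draw a level $n$ with probability $(f_n-f_{n-1})/f$, and set $N=(n,\mathcal R_n(X_1,X_2))$. The partitions are nested, so $f_n-f_{n-1}$ depends on $x$ only through $\mathcal R_n(x)$. The density of $(S,N)$ given $(Z,W_0)$, at the point $(s,n,E_1\times E_2)$, therefore has the form
$$c(s,n,E_1,E_2,W_0)\,I(X_1\in E_1)\,I(X_2\in E_2).$$
Multiply this by the density (2) for $W_0$. The result is a density of $(Z,W)$ with respect to the product of $P_Z$ and a $\sigma$-finite measure. For fixed $w$ it is a function of $z_1$ times a function of $z_2$. Bayes' formula gives Assumption 2. ∎

## S2 Proof of Theorem 1

**Lemma S1.** *Let Assumption 1 hold, with $\|B\|_F<\infty$ and $\|B\|_*=\infty$. There are $\rho_0>0$, finitely supported matrices $\Gamma_n$ with $\langle\Gamma_n,B\rangle\to\infty$, and bounded weights $\omega_{n,\rho}(Z)\ge0$ for $|\rho|\le\rho_0$, with mean one and involving finitely many instruments, that have the following property.*

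*Let $\|B'\|_F<\infty$, $|\rho_n|\le\rho_0$ and $\rho_n\langle\Gamma_n,B'\rangle\to s$. Let $W$ satisfy Assumption 2. Let $f$ be bounded and measurable, with $f(\cdot,W)$ almost surely continuous at $Q_{B'}+s$. Then*
$$\mathbb E\{\omega_{n,\rho_n}(Z)f(Q_{B'},W)\}\to\mathbb Ef(Q_{B'}+s,W).$$

*Proof. Step 1: the matrices.* Deleting the first $n$ rows and columns changes $B$ by a matrix of finite rank. There is therefore a finite set $J\subset\{n+1,n+2,\dots\}$ with $\|B_J\|_*\ge n$. Let $O$ be an orthogonal matrix on $J\times J$ with $\langle O,B\rangle=\|B_J\|_*$. Define $\Gamma_n=e^{-1}\sinh(O)$, applied entrywise.

We expand in entrywise powers, as in Krivine (1979). The operator norm is submultiplicative under entrywise products, so
$$\|\sinh(O)-O\|_{op}\le\sinh(1)-1<1/5.$$
Hence $\langle\Gamma_n,B\rangle\ge4n/(5e)$.

*Step 2: the weights.* Choose $R\ge1$, depending only on $K$, such that $\mathbb E\{Z_{bj}^2I(|Z_{bj}|\le R)\}\ge1/2$. Centering and rescaling $zI(|z|\le R)$ gives functions $\chi_{bj}$ with
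$$|\chi_{bj}|\le4R,\qquad\mathbb E\chi_{bj}(Z_{bj})=0,\qquad\mathbb E\{Z_{bj}\chi_{bj}(Z_{bj})\}=1.$$
Let $\rho_0=(4R)^{-2}$, and write $\rho=\epsilon_1\epsilon_2$ with $|\epsilon_1|=|\epsilon_2|$. For a standard normal vector $\xi\in\mathbb R^J$, put
$$m_{1j}=\epsilon_1\sin\xi_j,\qquad m_{2j}=\epsilon_2\sin\{(O^\top\xi)_j\},$$
with $m_{bj}=0$ for $j\notin J$. Define
$$\omega_{n,\rho}(z)=\mathbb E_\xi\prod_{b=1}^2\prod_{j\in J}\{1+m_{bj}\chi_{bj}(z_{bj})\}.$$

Let $P_n$ be the law of $Z$ with this density, and write $\mathbb E_n$ for its expectation. Given $\xi$, the coordinates are independent, with means $m_{bj}$ and variances at most 2. Each vector $m_b$ has independent centered entries. It follows that each block has its original law under $P_n$. The first $n$ coordinates of the two blocks also keep their joint law.

Let $F$ be a finitely supported matrix. For jointly normal standard variables $x,y$ with correlation $\varrho$, we have $\mathbb E(\sin x\sin y)=e^{-1}\sinh\varrho$. This gives $\mathbb E_nQ_F=\rho\langle\Gamma_n,F\rangle$. Next,
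$$\mathrm{Var}(Q_F\mid\xi)\le4\|F\|_F^2+2\|Fm_2\|^2+2\|F^\top m_1\|^2,$$
and the right side has mean at most $8\|F\|_F^2$.

The gradient of $\mathbb E(Q_F\mid\xi)=m_1^\top Fm_2$ in $\xi$ has norm at most $\|Fm_2\|+\|F^\top m_1\|$. The Gaussian Poincaré inequality bounds the variance of this conditional mean by $4\|F\|_F^2$. Thus
$$\mathbb E_nQ_F=\rho\langle\Gamma_n,F\rangle,\qquad\mathrm{Var}_n(Q_F)\le12\|F\|_F^2. \tag{S1}$$
Because $\omega_{n,\rho}$ is bounded, (S1) extends to every $F$ with $\|F\|_F<\infty$.

*Step 3: product functions.* Take $\rho=\rho_n$. Let $a_1(Z_1)$, $a_2(Z_2)$ and $\phi$ be bounded by one, with $\phi$ 1-Lipschitz. We claim that
$$\mathbb E_n\{a_1a_2\,\phi(Q_{B'})\}\to\mathbb E\{a_1a_2\,\phi(Q_{B'}+s)\}. \tag{S2}$$
Let $a_b^N$ be the conditional expectation of $a_b$ given the first $N$ coordinates of its block. For $n\ge N$, the variable $a_1^Na_2^N\phi(Q_{B'_{[N]}}+s)$ has the same mean under $P_n$ and $P$, and $\langle\Gamma_n,B'_{[N]}\rangle=0$.

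The block laws are preserved. By (S1), each side of (S2) is therefore within
$$\sum_{b=1}^2\mathbb E|a_b-a_b^N|+\sqrt{12}\,\|B'-B'_{[N]}\|_F+|\rho_n\langle\Gamma_n,B'\rangle-s|$$
of this common mean. Letting $n\to\infty$ and then $N\to\infty$ proves (S2).

*Step 4: integration over $W$.* We may assume that $0\le f\le1$. Fix $w$, and take $a_b=\pi_b(\cdot\mid w)\wedge R'$ for a constant $R'$. By (S2), the image of the measure $a_1a_2\,dP_n$ under $Q_{B'}$ converges weakly to the image of $a_1a_2\,dP$ under $Q_{B'}+s$.

For almost every $w$, the limit measure gives no mass to the discontinuities of $f(\cdot,w)$. Integrating $f(\cdot,w)$ and then letting $R'\to\infty$ gives
$$\liminf_n\mathbb E_n\{\pi_1\pi_2f(Q_{B'},w)\}\ge\mathbb E\{\pi_1\pi_2f(Q_{B'}+s,w)\},$$
where $\pi_b=\pi_b(Z_b\mid w)$. By (2) and Fatou's lemma,
$$\liminf_n\mathbb E\{\omega_{n,\rho_n}f(Q_{B'},W)\}\ge\mathbb Ef(Q_{B'}+s,W).$$
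The same inequality holds for $1-f$, and $\mathbb E\omega_{n,\rho_n}=1$. Together these give convergence. ∎

*Proof of Theorem 1.* The pair $(W,U)$ satisfies Assumption 2. For bounded continuous $\varphi$, Assumption 3 allows us to apply Lemma S1 to
$$f(q,w,u)=\varphi\big[h(q,w,u),\,g\{h(q,w,u),w,u\}\big].$$

(i) Take $B'=B$ and $\rho_n=s/\langle\Gamma_n,B\rangle$, which tends to zero.

(ii) Let $x_n=\langle\Gamma_n,B\rangle$, $x_n'=\langle\Gamma_n,B'\rangle$ and $y_n=\max(x_n,|x_n'|)$, so that $y_n\to\infty$. Along a subsequence, $(x_n,x_n')/y_n$ converges to some $(a,a')\neq(0,0)$.

For $v\in\mathbb R$, apply the lemma along this subsequence to both structures, with $\rho_n=v/y_n$. The weighted means of $\varphi(D,T\wedge\tau)$ are determined by the observed law, so their limits agree. Thus the true law at $av$ equals the second structure's law at $a'v$, for every $v$. If one of $a,a'$ were zero, the other structure would violate relevance. Hence $c=a'/a$ has the required property.

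(iii) In the binary model, $P(D^s=1)$ increases from 0 to 1, so $c>0$. Moreover, $T^s\to T(1)$ as $s\to\infty$ and $T^s\to T(0)$ as $s\to-\infty$. Part (ii) then identifies the laws of $T(1)\wedge\tau$ and $T(0)\wedge\tau$.

In the continuous model we integrate over $s$, as with the special regressor of Lewbel (2000). For bounded continuous $\phi\ge0$, the function $m(d)=\mathbb E\phi\{T(d)\wedge\tau\}$ is continuous. Tonelli's theorem and the substitution $x=Q+\eta+s$ give, for every interval $E$,
$$\int\mathbb E\{I(D^s\in E)\,\phi(T^s\wedge\tau)\}\,ds=\int I\{h_0(x)\in E\}\,m\{h_0(x)\}\,dx.$$
The case $\phi=1$ identifies the range of $h_0$. For small intervals $E$ around a point $d$ of that range, this case gives a positive finite number. Divide the identity by that number. The ratio is unchanged by rescaling $s$, so it is identified, and it tends to $m(d)$ as $E$ shrinks to $d$. ∎

## S3 Proof of Theorem 2

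Write the singular value decomposition as $B=\sum_jb_ju_jv_j^\top$, with $\sum_jb_j<\infty$. The sequences
$$X_1=(b_j^{1/2}u_j^\top Z_1)_j,\qquad X_2=(b_j^{1/2}v_j^\top Z_2)_j$$
lie in $\ell^2$ almost surely, and $Q=\langle X_1,X_2\rangle$.

Let $S=(D-Q,\ T-\beta D)$. Its density given $(Z,W)$ is $f\{s_1+Q,\ s_2+\beta(s_1+Q)\mid Q,W\}$, which is continuous in $(X_1,X_2)$. By Proposition 1, some $W'=(W,S,N)$ satisfies Assumption 2.

The structure $D=Q+S_1$, $T(d)=S_2+\beta d$, with state $W'$, is a continuous index model. It leaves $(Z,D,T,C)$ unchanged. ∎

## S4 Proof of Theorem 3

**Lemma S2.** *Let $P_0$ be the law of finitely many instruments. Let $\mu$ have relative entropy $\kappa<\infty$ with respect to $P_0$, mean $m$ and covariance $\Sigma$. Write $\Sigma-I=F+N$, where $N$ is the positive part of $\Sigma-2I$. Then $\|F\|_{op}\le1$ and*
$$\|m\|^2+\|F\|_F^2+\operatorname{tr}N\lesssim\kappa.$$

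*Proof.* The eigenvalues of $F$ lie in $[-1,1]$, and $FN=N$. We use the entropy inequality $\mathbb E_\mu\phi\le\kappa+\log\mathbb E_{P_0}e^\phi$. Applied to linear functions, it gives $\|m\|^2\lesssim\kappa$, because the instruments are sub-Gaussian.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013), in its equivalent moment generating form, gives constants $c_1,c_2>0$ depending only on $K$ such that
$$\log\mathbb E_{P_0}\exp\{t(x^\top Fx-\operatorname{tr}F)\}\le c_1t^2\|F\|_F^2\qquad\text{whenever }|t|\,\|F\|_{op}\le c_2.$$
Also,
$$\mathbb E_\mu(x^\top Fx-\operatorname{tr}F)\ge\|F\|_F^2+\operatorname{tr}N-\|m\|^2.$$
The entropy inequality with $t=\min\{c_2,1/(2c_1)\}$ completes the proof. ∎

Fix a finitely supported $A$ with $\|A\|_{op}\le1$. Let $m_b,\Sigma_b,F_b,N_b$ be the quantities in Lemma S2 for the conditional law given $W$ of the coordinates of $Z_b$ that $A$ involves. By (2), the two relative entropies have expected sum at most $k$.

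*Part (i).* Put
$$\widetilde Q=(Z_1-m_1)^\top A(Z_2-m_2).$$
By conditional independence, $\widetilde Q$ is orthogonal to every square-integrable function of $(Z_1,W)$ or of $(Z_2,W)$. Both $Q_A-\widetilde Q$ and $\mathbb E\{T(0)\mid Z,W\}$ are sums of such functions. Hence
$$\mathbb E\{T(0)\widetilde Q\}=0,\qquad\mathbb E(Q_A\widetilde Q)=\mathbb E\widetilde Q^2=\mathbb E\operatorname{tr}(A^\top\Sigma_1A\Sigma_2). \tag{S3}$$
Since $\mathbb E(\Sigma_b-I)=-\mathbb E(m_bm_b^\top)$,
$$\begin{aligned}\mathbb E(Q_A-\widetilde Q)^2&=\|A\|_F^2-\mathbb E\operatorname{tr}(A^\top\Sigma_1A\Sigma_2)\\&=\mathbb E\|A^\top m_1\|^2+\mathbb E\|Am_2\|^2-\mathbb E\operatorname{tr}\{A^\top(F_1+N_1)A(F_2+N_2)\}.\end{aligned}$$
The term $\operatorname{tr}(A^\top N_1AN_2)$ is nonnegative and can be dropped. The other three terms of the trace have total absolute value at most $\|F_1\|_F\|F_2\|_F+\operatorname{tr}N_1+\operatorname{tr}N_2$. Lemma S2 gives $\mathbb E(Q_A-\widetilde Q)^2\lesssim k$. Therefore
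$$\langle A,M_T-\beta_0M_D\rangle=\mathrm{Cov}\{T(0),\,Q_A-\widetilde Q\}\lesssim\sqrt k\ \mathrm{sd}\{T(0)\}.$$
Take the supremum over $A$.

*Part (ii).* Write $f=f_\varphi(Q,W)$, and let $f'$ be its derivative in $Q$. Then $c(\varphi)=\mathbb Ef'$. Put $x=AZ_2$ and $y=BZ_2$.

Let $\mathcal G_j=\sigma(W,Z_{-1j})$. Let $u_j$ and $v_j$ be the mean and variance of $Z_{1j}$ given $\mathcal G_j$. By Assumption 2, they are functions of $(Z_1,W)$. The instruments are bounded, so Pinsker's inequality gives
$$\sum_j\mathbb E\{u_j^2+(v_j-1)^2\}\lesssim k^+.$$
The variable $Q-(Z_{1j}-u_j)y_j$ is $\mathcal G_j$-measurable. Expanding $f_\varphi(\cdot,W)$ around it gives
$$\mathbb E\{(Z_{1j}-u_j)f\mid\mathcal G_j\}=v_jy_j\,\mathbb E(f'\mid\mathcal G_j)+O(y_j^2).$$
Multiplying by $x_j$ and summing over the finitely many nonzero rows of $A$, we obtain
$$\langle A,M_{\varphi(D,T)}\rangle=\mathbb E(f\,u^\top AZ_2)+\mathbb E(f'\,x^\top y)+\sum_j\mathbb E\{f'(v_j-1)x_jy_j\}+O\Big(\sum_j\mathbb E|x_j|y_j^2\Big).$$

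For the first term, conditional independence gives
$$\mathbb E\big(|u^\top AZ_2|\,\big|\,Z_1,W\big)\le\|u\|\,(2+\operatorname{tr}N_2+\|m_2\|^2)^{1/2}.$$
By the Cauchy–Schwarz inequality and Lemma S2, this term is $O[\{k^+(1+k)\}^{1/2}]$.

For the second term, $x^\top y=Z_2^\top A^\top BZ_2$ has mean $\langle A,B\rangle$ and variance $\lesssim\|A^\top B\|_F^2\le K^2$. The term therefore equals $c(\varphi)\langle A,B\rangle+O(1)$.

Finally, $\|x_j\|_{L^4}\lesssim1$ and $\|y_j\|_{L^4}\lesssim(\sum_lB_{jl}^2)^{1/2}$. The third term is thus $O\{(k^+)^{1/2}\|B\|_F\}$ and the fourth is $O(\|B\|_F^2)$.

Altogether $|\langle A,M_{\varphi(D,T)}-c(\varphi)B\rangle|\lesssim1+k^+$. Take the supremum over $A$. ∎

## S5 Proof of Theorem 4

Put $\Pi=M_X$, $L=M_V-\theta\Pi$ and $\varepsilon=V-\theta X$. Applying the moment bound for sub-Gaussian sums in each block gives $\|Q_F\|_{L^8}\lesssim\|F\|_F$. Thus, for fixed $F$, the variables $Q_FX$ and $Q_F\varepsilon$ have $L^4$ norms $\lesssim\|F\|_F$. On the first fold this gives
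$$\langle F,\widehat\Pi-\Pi_J\rangle=O_p(\|F\|_F/\sqrt n),\qquad\mathbb E\|\widehat\Pi-\Pi_J\|_F^2\lesssim|J|^2/n. \tag{S4}$$
Conditioning on the first fold gives
$$\widehat\theta-\theta=\frac{\langle A,L\rangle+O_p(\|A\|_F/\sqrt n)}{\langle A,\Pi\rangle+O_p(\|A\|_F/\sqrt n)}. \tag{S5}$$

(i) Here $\|A\|_{op}=1$, so $|\langle A,L\rangle|\le\ell$, and $\|A\|_F^2/n\to0$. By (S4),
$$\|\widehat\Pi-\Pi_J\|_*\le|J|^{1/2}\|\widehat\Pi-\Pi_J\|_F=O_p(1).$$
Since $\langle A,\widehat\Pi\rangle=\|\widehat\Pi\|_*$, we have $\langle A,\Pi\rangle=\|\Pi_J\|_*+O_p(1)$. Finally $\|\Pi_J\|_*\to\infty$, and (S5) gives the claim.

(ii) Condition 2 gives $\|\Pi_J\|_F^2\asymp d^{1-2\alpha}$. By the assumptions on $d$, this is at most of order $d^2/n$ and is of larger order than $d/n$. Hence (S4) gives
$$\|A\|_F=O_p(d/\sqrt n),\qquad\langle A,\Pi\rangle=\|\Pi_J\|_F^2\{1+o_p(1)\}.$$
It also gives
$$|\langle A,L\rangle|\le\ell\,\|\Pi_J\|_{op}+O_p(\|L\|_F/\sqrt n)=O_p(d^{-\alpha}+n^{-1/2}). \tag{S6}$$
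We have $d^{-\alpha}\le d/n$, and $n^{-1/2}=o(d/n)$ because $\alpha<1$. The numerator of (S5) is therefore $O_p(d/n)$, while its denominator is of exact order $d^{1-2\alpha}$. All bounds depend only on the stated constants.

(iii) We first bound $\|A\|_F$ from below. Write $\|A\|_F^2$ as a double sum over the first fold.

The squared norm of each block restricted to $J$, divided by $d$, tends to one in $L^8$. The diagonal terms of the double sum therefore contribute $(d^2/n)\{\mathbb EX^2+o_p(1)\}$, where $\mathbb EX^2>0$ because $\Pi\ne0$.

The off-diagonal terms form a $U$-statistic with nonnegative mean. Its kernel has second moment $\lesssim d^2$, and the first projection of the kernel has variance $\lesssim\|\Pi_J\|_F^2$. Its variance is thus $\lesssim\|\Pi_J\|_F^2/n+d^2/n^2\lesssim d^2/n^2$. It follows that $\|A\|_F$ is at least a constant multiple of $d/\sqrt n$, with probability tending to one. Since now $d^{-\alpha}=o(d/n)$, (S6) gives
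$$\langle A,L\rangle=o_p(\|A\|_F/\sqrt n).$$

Condition on $A$, and let $s_A^2=\mathrm{Var}(Q_A\varepsilon)$. For $\gamma>0$,
$$s_A^2\ge\mathbb E\{Q_A^2\,\mathrm{Var}(\varepsilon\mid Z)\}\ge\gamma\Big[\|A\|_F^2-\|Q_A\|_{L^4}^2\,P\{\mathrm{Var}(\varepsilon\mid Z)<\gamma\}^{1/2}\Big].$$
For a small fixed $\gamma$, this is at least $\gamma\|A\|_F^2/2$.

The variables $H_i\varepsilon_i/s_A$ thus have unit variance, bounded fourth moments and mean $o_p(n^{-1/2})$. Lyapunov's theorem gives $\sum_iH_i\varepsilon_i/(\sqrt n\,s_A)\to N(0,1)$. Chebyshev's inequality and the consistency in (ii) give $\sum_iH_i^2(V_i-\widehat\theta X_i)^2/(ns_A^2)\to1$ in probability. The sum $\sum_iH_iX_i$ is positive with probability tending to one, and the result follows. ∎

## S6 Proof of Theorem 5

Leakage will hide the effect in the strong interactions. Random coefficients will hide it in the weak ones, as in the many-instrument lower bound of Mikusheva and Sun (2022).

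Let $d_0$ be the smallest power of two with $d_0^{1+\alpha}\ge n$. Put $\beta_*=c_0d_0^{\alpha-1}$, where $c_0$ is a small constant. Sums over $d$ below run over powers of two.

Let $B^H$ be diagonal, with entries $b_j=d^{-\alpha}$ for $j\in J_d$, $d<d_0$, and zero elsewhere. Then $\sum_jb_j\lesssim d_0^{1-\alpha}$. Let $B^R$ be random, with independent $N(0,d^{-1-2\alpha})$ entries on each square $J_d\times J_d$ with $d\ge d_0$, and zero elsewhere. Put $v=\sum_{d\ge d_0}d^{1-2\alpha}$, which tends to zero.

Under the two hypotheses $\beta_0=\pm\beta_*$, let
$$D=Q_{B^H}+Q_{B^R}+\nu,\qquad T=\pm\beta_*Q_{B^R}+\sum_j(\beta_*b_j)^{1/2}\xi_jZ_{2j}+e.$$
The $\xi_j$ are independent standard normal variables, independent of $Z$. The pair $(\nu,e)$ is centered normal and independent of $(Z,\xi)$, with unit variances and covariance $\mp\beta_*v$.

*Membership in $\mathcal P$.* Define $W_j=\mp\beta_*b_jZ_{1j}+(\beta_*b_j)^{1/2}\xi_j$. Then Assumption 2 holds and
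$$T\mp\beta_*D=W^\top Z_2+e\mp\beta_*\nu,$$
so (3) holds. The Gaussian channel bound gives $k\le\beta_*\sum_jb_j/2$, and $\ell=\beta_*\sum_jb_j$. Both are $O(c_0)$.

A $d\times d$ standard normal matrix has operator norm above $3\sqrt d$ with probability at most $e^{-d/2}$. By Chebyshev's inequality, its squared Frobenius norm is below $d^2/2$ with probability at most $8/d^2$. Hence, with prior probability $1-o(1)$, the matrix $M_D=B^H+B^R$ satisfies Condition 2 and has bounded Frobenius norm. Condition 1 then holds too. For small $c_0$, both priors put mass $1-o(1)$ on $\mathcal P$.

*Indistinguishability.* Condition on all $(Z_i,\xi_i)$, whose law is the same under both hypotheses. The data are then equivalent to the variables $Q_{B^R}(Z_i)+\nu_i$ and $\pm\beta_*Q_{B^R}(Z_i)+e_i$. After averaging over $B^R$, these are centered normal with covariance
$$\Omega_\pm=\begin{pmatrix}\mathcal K+I&\pm\beta_*(\mathcal K-vI)\\ \pm\beta_*(\mathcal K-vI)&\beta_*^2\mathcal K+I\end{pmatrix},\qquad\mathcal K_{ii'}=\sum_{d\ge d_0}d^{-1-2\alpha}\prod_{b=1}^2\langle Z_{bi},Z_{bi'}\rangle_{J_d},$$
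where the inner products are restricted to the coordinates in $J_d$.

The contribution of $(\nu,e)$ ensures that $\Omega_\pm\succeq I/2$ for large $n$. The sum of the two Kullback–Leibler divergences is therefore
$$\tfrac12\operatorname{tr}\{(\Omega_-^{-1}-\Omega_+^{-1})(\Omega_+-\Omega_-)\}\le2\|\Omega_+-\Omega_-\|_F^2=16\beta_*^2\|\mathcal K-vI\|_F^2.$$
Each off-diagonal entry of $\mathcal K$ has mean zero and variance $\sum_{d\ge d_0}d^{-4\alpha}$. Each diagonal entry has mean $v$ and variance $\lesssim\sum_{d\ge d_0}d^{1-4\alpha}$. Since $d_0\le2n$, the expected divergence is
$$\lesssim\beta_*^2n^2d_0^{-4\alpha}=c_0^2n^2d_0^{-2-2\alpha}\le c_0^2.$$

For small $c_0$, Pinsker's inequality bounds the total variation distance between the two mixtures by $1/4$. Any estimator then errs by at least $\beta_*$ with probability at least $3/8-o(1)$, under some law in $\mathcal P$. Finally, $\beta_*\asymp n^{-(1-\alpha)/(1+\alpha)}$. ∎

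## S7 Proof of Theorem 6

If $r=0$, part (ii) is trivial, and parts (i) and (iii) follow by taking constant $W$ and normal residuals. Suppose that $r\ge1$.

Let $x_j$ and $y_j$ be the projections of $Z_1$ and $Z_2$ on the left and right singular vectors of $M_T-\beta M_D$. Let $(\lambda_j)$ attain the minimum in $\mathcal I=\mathcal I(\beta)$, and write $\sigma^2=\sigma^2(\beta)$. Let $a(Z)$ be the fitted constant and main effects of $T-\beta D$.

(i) With independent standard normal $\xi_j$, set
$$W_j=l_jx_j+\lambda_j^{1/2}\xi_j,\qquad T(0)=a(Z)+\sum_jW_jy_j.$$
Assumption 2 and (3) hold, and the Gaussian channel bound gives $k\le\mathcal I$. The residual $\sum_j\lambda_j^{1/2}\xi_jy_j$ has conditional mean zero given $Z$ and variance $\sigma^2$.

Let $D$ be its given regression function, plus a multiple of this residual, plus independent noise. Choose the multiple and the noise variance to match the residual covariance. With $T=T(0)+\beta D$, all the summaries agree.

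(ii) Take $\beta=\beta_0$ and assume that $k<\infty$. The first-order conditions for the minimum say that $\lambda_j+\lambda_j^2/l_j^2$ has a common value $\gamma$. Put $a_j=l_j+\lambda_j/l_j$ and $Q_A=\sum_ja_jx_jy_j$.

The identities (S3) do not depend on the normalization of $A$. With $R=T(0)-a(Z)$, they give $\mathbb E\{(Q_A-R)\widetilde Q\}=\mathbb E\widetilde Q^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\widetilde Q^2\le\mathbb E(Q_A-R)^2=\sum_j(a_j-l_j)^2+\sigma^2=r\gamma.$$

Let $\Sigma_1$ and $\Sigma_2$ now be the conditional covariances of $(x_j)$ and $(y_j)$ given $W$. Both vectors are standard normal, and normal laws maximize entropy for a given covariance. Hence
$$\mathbb E\log\det\Sigma_1+\mathbb E\log\det\Sigma_2\ge-2k.$$
Apply the arithmetic–geometric mean inequality to the trace in (S3), and then Jensen's inequality. This gives
$$\mathbb E\widetilde Q^2\ge r\Big(\prod_ja_j^2\Big)^{1/r}e^{-2k/r}.$$
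Comparing the two bounds,
$$k\ge\frac12\sum_j\log\frac{a_j^2}{\gamma}=\frac12\sum_j\log\Big(1+\frac{l_j^2}{\lambda_j}\Big)=\mathcal I.$$

(iii) Let $\zeta=\sum_j\lambda_jy_j^2/\sigma^2$, which has mean one. Put $N=\lfloor\mathcal I\zeta\rfloor+1$, so that $\mathbb EN\le\mathcal I+1$. Define
$$S_j=l_jx_j+(\lambda_j\mathcal I/N)^{1/2}\xi_j,\qquad W=(N,S),\qquad T(0)=a(Z)+\sum_jS_jy_j+e,$$
where $e$, given $(Z,\xi)$, is centered normal with variance $\sigma^2(1-\mathcal I\zeta/N)$.

The variable $N$ is a function of $Z_2$, and the law of $S$ given $(Z,N)$ involves only $(Z_1,N)$. Thus Assumption 2 and (3) hold. Given $Z$, the variable $T(0)$ is normal with mean $a(Z)+\sum_jl_jx_jy_j$ and variance $\sigma^2$. This is the observed conditional law of $T-\beta D$. Drawing $D$ from its observed conditional law given $(Z,T-\beta D)$ reproduces the law of $(Z,D,T)$.

The entropy of a positive integer variable $N$ is at most $1+\log\mathbb EN$. The chain rule and Jensen's inequality therefore give
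$$k\le1+\log(1+\mathcal I)+\frac12\sum_j\log\Big\{1+\Big(1+\frac1{\mathcal I}\Big)\frac{l_j^2}{\lambda_j}\Big\}.$$
Since $\log(1+cx)\le c\log(1+x)$ for $c\ge1$ and $x\ge0$, the last term is at most $\mathcal I+1$. ∎
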